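\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Forbidden Window of Learning Rates for Plane Waves in Large Two-Dimensional
Arrays of Identical Kuramoto Oscillators with Long Axonal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Timms and English found integer and half-integer traveling waves in periodic arrays of
Kuramoto oscillators with distance-dependent delay and Hebbian learning. We determine, up to
constant factors, the learning rates $\epsilon$ at which such waves can be linearly stable when
the delay parameter $T$ is large. We assume identical oscillators of unit frequency, a fixed
coupling amplitude $0<\alpha<2$, and at least $T^4$ sites per side. On a ring, at least $cT$
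mode numbers carry waves that are stable at every $\epsilon>0$. This fails on the square torus:
every plane wave, whatever its direction, wavelength and frequency, is unstable when
$CT^{-1/2}\le\epsilon\le T^{1/2}/C$. Both exponents are sharp. Stable plane waves exist once
$\epsilon$ lies outside this window by a sufficiently large constant factor, and they also exist
without learning. The instability comes from a diffraction phase of $\pi/4$ that has no
counterpart on the ring.
\end{abstract}

\maketitle

\section{Introduction}

Signals between neurons take time to arrive, and the synapses that receive them change with use.
Each effect has a simple signature in the Kuramoto model. Delays proportional to distance produce
traveling waves on rings and planar lattices \cite{Zanette,Jeong}. Hebbian learning splits a
population into two clusters in anti-phase \cite{Seliger,Niyogi}.

Timms and English \cite{TE} combined the two effects. They discovered waves with half-integer
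mode number and derived an equation for their frequency, but left the selection among modes to
simulation. On a $20\times20$ lattice at $T=6$ they saw plane waves without learning and
spiral-like patterns with it. This raises the question of how far their modes extend as stable
states: to which learning rates, and whether to two dimensions at all.

Wave stability is well studied for static couplings, both with delays \cite{Jeong,Sethia,Laing}
and with phase lags in place of delays \cite{Kim,Nimphius}. For Hebbian couplings without delay,
Bronski \emph{et al.}\ \cite{Bronski} proved that a locked state has the same stability as the
corresponding state of a static network with doubled phases. The learning rate is then irrelevant.
With fixed phase lags it does matter, as Berner \emph{et al.}\ showed for global and ring
topologies \cite{Berner1,Berner2}. Work that includes both delay and adaptation has treated
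rings numerically \cite{Karimian}, frequency clusters by collective coordinates \cite{Anand},
pairs of oscillators \cite{Wang}, and adaptation of the delays themselves \cite{Jolly}. We know of
no earlier theorem that decides whether the planar model of Ref.~\cite{TE} has a stable plane wave
at long delay.

Here we decide this for large arrays of identical oscillators whose coupling amplitude is less
than twice their natural frequency. On the ring, long delays admit stable half-integer modes at
every learning rate. On the square torus, any fixed learning rate $\epsilon>0$ destabilizes all
plane waves once $T$ exceeds a constant multiple of $\max(\epsilon,1/\epsilon)^2$. We also
construct stable waves showing that this order is optimal. In particular, the approximation of
instantaneous learning gives the right waves and frequencies, but at long delay it gives the wrong
answer about their stability.

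\section{The Model}

Let $d=1$ or $2$. Place $N=n^d$ oscillators at the points $x_j$ of the grid
$\{0,1/n,\dots,(n-1)/n\}^d$. Let $y_{jl}\in Q=[-\frac12,\frac12]^d$ represent $x_l-x_j$ modulo
$\mathbb Z^d$, and put $\theta_{jl}(t)=\phi_l(t-T|y_{jl}|)-\phi_j(t)$, where $|\cdot|$ is the
Euclidean norm. With all natural frequencies equal to $1$, the model of Ref.~\cite{TE} is
\begin{equation}
\dot\phi_j=1+\frac1N\sum_{l}K_{jl}\sin\theta_{jl},\qquad
\dot K_{jl}=\epsilon\,(\alpha\cos\theta_{jl}-K_{jl}).
\label{model}
\end{equation}
Throughout we assume
\begin{equation}
0<\alpha<2,\qquad \epsilon>0,\qquad n\ge T^4,
\label{standing}
\end{equation}
with $\alpha$ fixed. The value used in Ref.~\cite{TE} is $\alpha=1$. By the \emph{static model} we
mean the first equation of \eqref{model} with $K_{jl}\equiv\alpha$.

A \emph{plane wave} with mode number $m\in\frac12\mathbb Z^d$ is a solution
\begin{equation}
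\phi_j=\Omega t+2\pi m\cdot x_j+\pi\chi_j,\qquad K_{jl}=\alpha\cos\theta_{jl},
\end{equation}
where the cluster labels $\chi_j\in\{0,1\}$ are arbitrary. Write $\Lambda=2\pi\mathbb Z^d$,
$\kappa=4\pi m\in\Lambda$ and $\nu=2\Omega T$. Modulo $2\pi$ we have
$2\theta_{jl}=\kappa\cdot y_{jl}-\nu|y_{jl}|$, whatever the labels. Wave vectors matter only modulo
$n\Lambda$, and we call $k$ \emph{reduced} if $|k|_\infty\le\pi n$. We take $\kappa$ reduced.

Let $\langle\cdot\rangle$ denote the average over the $N$ displacements $y$, and define
\begin{equation}
F_n(z,k)=\big\langle e^{-z|y|+ik\cdot y}\big\rangle,\qquad
F(z,k)=\int_Q e^{-z|y|+ik\cdot y}\,dy .
\end{equation}
For $k\in\Lambda$, both are even in $k$, and conjugating $z$ conjugates their value. A plane wave
exists exactly when the self-consistency condition of Ref.~\cite{TE} holds:
\begin{equation}
\nu=2T+\alpha T\,\Im F_n(i\nu,\kappa).
\label{sc}
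\end{equation}
This condition does not involve $\epsilon$. It implies $(2-\alpha)T\le\nu\le(2+\alpha)T$.

\section{Analytical Results}

We linearize about a plane wave and eliminate the couplings, as in
Refs.~\cite{Bronski,Berner2}. Put $z=\lambda T$. A phase perturbation $u_je^{\lambda t}$ changes
$\theta_{jl}$ by $\eta_{jl}e^{\lambda t}$, where $\eta_{jl}=u_le^{-z|y_{jl}|}-u_j$. It changes
$K_{jl}$ by $-\alpha\epsilon(\lambda+\epsilon)^{-1}\sin\theta_{jl}\,\eta_{jl}e^{\lambda t}$. The
resulting equation for $u$ involves only $2\theta_{jl}$, so it is translation invariant. The
Fourier mode $u_j=e^{ip\cdot x_j}$, with $p\in\Lambda$ reduced, gives
\begin{equation}
\frac{\lambda}{\alpha}+\Big\langle\Big(\cos^2\theta-\frac{\epsilon}{\lambda+\epsilon}\sin^2\theta\Big)
\big(1-e^{-z|y|+ip\cdot y}\big)\Big\rangle=0 .
\label{char}
\end{equation}
The characteristic determinant of the full system is $\alpha^N(\lambda+\epsilon)^{N^2}$ times the
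product of these left sides over $p\in\Lambda/n\Lambda$. Every root with $\Re\lambda\ge0$ satisfies
$|\lambda|\le2\alpha$.

For $p=0$, the global phase shift gives the root $\lambda=0$. We call the wave \emph{stable} if this
root of the determinant is simple and all other roots have negative real part. We call it
\emph{unstable} if some root has positive real part. The constants in the following theorems
are positive and depend only on $\alpha$.

\begin{theorem}\label{ring}
Assume \eqref{standing} and $d=1$. There are $c$ and $T_0$ such that, for $T\ge T_0$, every
$m\in\frac12\mathbb Z$ with $|m-T/(2\pi)|\le cT$ is the mode number of a plane wave that is stable
for all $\epsilon>0$.
\end{theorem}

In two dimensions the outcome is governed by the single parameter
\[
\Gamma=\sqrt T\,\min(\epsilon,1/\epsilon).
\]

\begin{theorem}\label{unstable}
Assume \eqref{standing} and $d=2$. There are $C$ and $c$ such that, if $\Gamma\ge C$, every plane
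wave is unstable and has a root with $\Re\lambda\ge c\,\epsilon^{-1}T^{-3/2}$.
\end{theorem}

\begin{theorem}\label{stable}
Assume \eqref{standing} and $d=2$. There are $c$ and $T_0$ such that, if $T\ge T_0$ and
$\Gamma\le c$, stable plane waves with $m=(m_1,0)$ exist for at least $c\sqrt T$ consecutive values
$m_1\in\frac12\mathbb Z$. For $T\ge T_0$, the static model has stable waves
$\phi_j=\Omega t+2\pi(m_1,0)\cdot x_j$ for at least $c\sqrt T$ consecutive integers $m_1$.
\end{theorem}

To see where the dimension enters, set $b=\lambda/(\lambda+2\epsilon)$. For $\Re\lambda\ge0$ we have
$\Re b\ge0$ and $|b|\le1$. Multiplying Eq.~\eqref{char} by $1+b$ gives
\begin{equation}
D:=b\Big[\frac{2(\lambda+\epsilon)}{\alpha}+1-F_n(z,p)\Big]+M_n(z,p)
=\frac{\lambda(1+b)}{\alpha}+b\,[1-F_n(z,p)]+M_n(z,p)=0,
\label{D}
\end{equation}
where
\begin{align}
M_n(z,p)&=\big\langle\cos(\kappa\cdot y-\nu|y|)\,(1-e^{-z|y|+ip\cdot y})\big\rangle\nonumber\\
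&=\Re F_n(i\nu,\kappa)-\tfrac12F_n(z+i\nu,\kappa+p)-\tfrac12\overline{F_n(\bar z+i\nu,\kappa-p)} .
\label{M}
\end{align}
We write $M$ for the same expression with $F$ in place of $F_n$.

A modulation carried along by the wave has $p$ nearly parallel to $\kappa$ and $z\approx i|p|$. The
term $b[1-F_n]$ then has real part close to $|p|\Im F(i|p|,p)/(2\epsilon T)$. On the ring
$F(i|p|,p)=\frac12$ for $p\neq0$, so this contribution vanishes. In the plane the argument of
$F(i|p|,p)$ tends to $-\pi/4$ for large $p$. This is the stationary-phase shift known in optics
through the Gouy phase \cite{Gouy}, and here it acts as negative damping. The proofs below make
this precise.

We shall replace lattice sums by integrals using the following estimate.

\begin{lemma}\label{lattice}
If $\Re z\ge-1$, $k\in\Lambda$ and $|k|_\infty\le3\pi n/2$, then $|F_n(z,k)-F(z,k)|\le C|z|/n$.
\end{lemma}

\begin{proof}
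The function $e^{-z|y|}$ is $C|z|$-Lipschitz on the torus, so $|k||F|\le C|z|$. Replace it by its
value at the nearest grid point. This changes it by at most $C|z|/n$. The new function has Fourier
coefficient $SF_n$, where $S=\prod_l\sin(k_l/2n)/(k_l/2n)$. Here $S$ is bounded below and
$1-S\le C|k|/n$. Thus $S|F_n-F|\le|SF_n-F|+(1-S)|F|\le C|z|/n$.
\end{proof}

In every application $z=O(T)$, so the error is $O(T^{-3})$.

\section{Stability Analysis}

Each theorem is proved by contradiction along a sequence of examples with $T\to\infty$. We pass to
subsequences freely, so that each scalar quantity either converges or tends to infinity in
modulus. Within these arguments, $c$, $C$ and implied constants may depend on the sequence.

\subsection{One-Dimensional Array}

\begin{proof}[Proof of Theorem \ref{ring}]
Put $a=(\kappa-\nu)/2$ and $B=\kappa-a$. For $0\le t\le1$, we have $2\theta=at$ at $y=t/2$ and
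$2\theta=-Bt$ at $y=-t/2$. For bounded $a$ and $\kappa$ of order $T$, Eq.~\eqref{sc} therefore reads
\[
\kappa=2T+\alpha T\,\frac{1-\cos a}{2a}+O(1).
\]
Fix a small $a_0>0$. By the intermediate value theorem, for large $T$ every $\kappa\in\Lambda$ with
$|\kappa-2T|\le c(a_0)T$ has a solution with $|a|\le a_0$. It remains to prove that these waves are
stable for all $\epsilon$ when $a_0$ is small and $T$ is large.

Otherwise there is a sequence with $T\to\infty$ and $a\to0$, hence $B/T\to2$, and with roots
$\Re\lambda\ge0$ in addition to the phase shift, counted with multiplicity. Put
\[
\beta=\frac{\lambda}{\lambda+\epsilon},\qquad w=\frac{z-ip}2,\qquad v=\frac{z+ip}2,\qquad
E(w)=\int_0^1e^{-wt}dt .
\]
Then $\Re\beta\ge|\beta|^2$ and $|1-\beta/2|\le1$, and $\Im\beta$ has the sign of $\Im\lambda$. In the
closed right half-plane, $|E|\le1$ and $E\to0$ at infinity. Twice Eq.~\eqref{char} is
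\begin{equation}
\frac{2\lambda}\alpha+\int_0^1\Big[\cos at+\frac\beta2(1-\cos at)\Big](1-e^{-wt})\,dt
+\frac\beta2[1-E(v)]+\Big(1-\frac\beta2\Big)J=O(T^{-3}),
\label{ringeq}
\end{equation}
where
\[
J=\int_0^1\cos(Bt)(1-e^{-vt})\,dt=\frac{\sin B}{B}-\frac{E(v+iB)+E(v-iB)}2 .
\]
The integral in Eq.~\eqref{ringeq} equals $1-E(w)+o(1)$.

We first show that $J\to0$. If not, then $v=\pm iB+O(1)$, so $E(v)\to0$ and $|J|\le\frac12+o(1)$.
If $w\to\infty$, the left side of Eq.~\eqref{ringeq} has real part at least $\frac12-o(1)$. If $w$ is
bounded, then $\lambda=(v+w)/T\to\pm2i$, and its imaginary part has modulus at least
$4/\alpha-\frac32-o(1)$. Both cases are impossible.

Suppose that $p\ne0$, and let $X^2=\int_0^1|1-e^{-wt}|^2dt$. Since $\int_0^1e^{-ipt}dt=0$, we have
$|E(v)|\le X$. Also $\Re(1-e^{-wt})\ge\frac12|1-e^{-wt}|^2$. The real part of Eq.~\eqref{ringeq} gives
\[
\tfrac12X^2\cos a+\tfrac12|\beta|^2-\big(\tfrac12+\tfrac14a^2\big)|\beta|X\le|J|+O(T^{-3}).
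\]
Together with Eq.~\eqref{ringeq} itself, this yields
\begin{equation}
X^2+|\beta|^2\le C(|J|+T^{-3}),\qquad |\lambda|\le C(X+|\beta|+|J|+T^{-3}).
\label{ringbound}
\end{equation}
Hence $X\to0$, which forces $w\to0$ and $|w|\le CX$, and also $\lambda\to0$. Since $|p|\ge2\pi$, we
have $|v|\sim T|\lambda|\ge1$ and $v=o(B)$. Because $\kappa,p\in2\pi\mathbb Z$, direct integration gives
\[
(v^2+B^2)J=-\frac{v^2\sin a}{B}-B(1-e^{-w})\sin a-v(1-e^{-w}\cos a).
\]
Using $1/T\le|\lambda|$, we find $|J|+T^{-3}=o(|\lambda|^2+X^2)$. Then \eqref{ringbound} gives first
$|\lambda|\le C(X+|\beta|)$, and next $X^2+|\beta|^2=o(X^2+|\beta|^2)$. Thus $\beta=0$, which
contradicts $T|\lambda|\ge1$.

Suppose finally that $p=0$, so that $v=w=z/2$. Then $2\lambda/\alpha+(1+\beta/2)[1-E(w)]\to0$. The real
part excludes $w\to\infty$. So $\lambda\to0$ and $E(w)\to1$, which gives $z\to0$. The left side of
Eq.~\eqref{char} is $\lambda/\alpha+\frac\beta2(1-F_n)+(1-\frac\beta2)M_n$. The analytic functions
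$1-F_n(z,0)$ and $2M_n(z,0)$ vanish at $0$, and both tend to $1-E(z/2)$ uniformly on $|z|\le1$.
Dividing by $z$, to remove the phase-shift root, therefore leaves $\frac18(1+\beta/2)+o(1)\ne0$.
This is the required contradiction.
\end{proof}

\subsection{Two-Dimensional Array: The Delay Kernel}

From now on $d=2$. For a unit vector $\hat k$, let $R(\hat k)$ be the distance from $0$ to
$\partial Q$ in that direction. It lies between $\frac12$ and $R_*=2^{-1/2}$. Define
\[
H_R(\zeta)=e^{-i\pi/4}\int_0^Rr^{1/2}e^{-\zeta r}dr .
\]
We use polar coordinates $(r,\vartheta)$, with $\vartheta\in[-\pi,\pi]$ measured from the direction of
$k$. We write $r=R_\vartheta$ for the boundary of $Q$. The next three lemmas are stationary-phase
estimates. We prove them because we need uniformity at the edges and corners of $Q$.

\begin{lemma}\label{kernel}
Let $\Re z\ge-1$, $\Im z\ge0$ and $\zeta=z-i|k|$.

\noindent (i) $|F(z,k)|\le C(1+|z|)^{-1/2}(1+|\zeta|)^{-1/4}$.

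\noindent (ii) As $|k|\to\infty$ with $\zeta$ bounded,
$F(z,k)=\sqrt{2\pi/|k|}\,[H_{R(\hat k)}(\zeta)+o(1)]$, uniformly in $\zeta$ and $\hat k=k/|k|$.
\end{lemma}

\begin{proof}
We have $F=\int d\vartheta\int_0^{R_\vartheta}re^{-r(z-i|k|\cos\vartheta)}dr$, and the inner integral
has modulus at most $C/(1+|z-i|k|\cos\vartheta|)$. This proves (i) if $|k|\le\max(1,|z|/2)$. Otherwise,
since $\Im z\ge0$, it suffices to integrate this bound over $|\vartheta|\le\pi/2$. The substitution
$u=|k|(1-\cos\vartheta)$ gives
\[
|F|\le\frac{C}{\sqrt{|k|}}\int_0^\infty\frac{du}{\sqrt u\,(1+|u-|\zeta||)}
\le\frac{C\log(2+|\zeta|)}{\sqrt{|k|(1+|\zeta|)}},
\]
and (i) follows.

For (ii), we may assume that $\zeta$ and $\hat k$ converge. Put $\vartheta=t/\sqrt{|k|}$. The inner
integral is bounded by $C/(1+t^2)$, and $R$ is continuous. By dominated convergence, $\sqrt{|k|}F$
tends to $\int_{\mathbb R}dt\int_0^Rre^{-\zeta r-irt^2/2}dr$. Truncated Fresnel integrals in $t$ are
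$O(r^{-1/2})$, so we may integrate in $t$ first. The result is $\sqrt{2\pi}H_R(\zeta)$.
\end{proof}

\begin{lemma}\label{vanish}
Let $j\in\{1,2\}$ and $|k|\ge1$, and let $f(r,\vartheta)$ range over a bounded subset of
$C^2([0,1]\times[-\pi,\pi])$. Uniformly in $f$ and $\hat k$,
\[
\int_Q\vartheta^jf\,e^{-i|k|r(1-\cos\vartheta)}\,dy=O(|k|^{-(1+j)/2}).
\]
\end{lemma}

\begin{proof}
The sector $|\vartheta|\le|k|^{-1/2}$ satisfies the bound trivially. Outside it, put
$u=|k|(1-\cos\vartheta)$. Two integrations by parts give
\[
\int_0^{R_\vartheta}rfe^{-iur}dr=iu^{-1}R_\vartheta f(R_\vartheta,\vartheta)e^{-iuR_\vartheta}+O(u^{-2}).
\]
The error, multiplied by $\vartheta^j$, integrates to $O(|k|^{-(1+j)/2})$.

The main term gives an integral over $\partial Q$. Its amplitude has supremum and total variation
$O(|k|^{-j/2})$. Its phase is $uR_\vartheta=|k||y|-k\cdot y$, whose second derivative in arclength is
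at least $c|k|$ on each side of $Q$. Van der Corput's lemma \cite{Stein} states that
$|\int he^{i\psi}|\le CL^{-1/2}(\sup|h|+\int|h'|)$ on an interval where $\psi$ is real and
$|\psi''|\ge L$. It supplies the remaining factor $|k|^{-1/2}$.
\end{proof}

Near a coordinate axis we need one more order. Write $H=H_{1/2}$.

\begin{lemma}\label{axis}
There is a continuous function $P$ with the following property. Let $k_1\in2\pi\mathbb Z$ tend to
$+\infty$ and let $\Re z\ge0$. If $q=k_2^2/(2k_1)$ and $\zeta=z-ik_1-iq$ stay bounded, then
\[
F(z,k)=\sqrt{2\pi/k_1}\,\big[H(\zeta)+k_1^{-1}P(\zeta,q)\big]+O(k_1^{-2}).
\]
\end{lemma}

\begin{proof}
We take $\Re z>0$. The bounds are uniform and extend to $\Re z=0$ by continuity. Let
$S=-z|y|+ik\cdot y$.

First replace $Q$ by the strip $|y_1|\le\frac12$. In the added region,
$|\partial_2S|\ge ck_1$ and $|\partial_2^{l+1}S|\le Ck_1|y_2|^{-l}$ for $l=1,2$. Two integrations by
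parts in $y_2$ reduce the added integral to integrals of $\pm e^S/\partial_2S$ over the edges
$|y_2|=\frac12$, with error $O(k_1^{-2})$. On those edges
$|\partial_1S|\ge k_1-|z|/\sqrt2\ge ck_1$. One integration by parts in $y_1$ shows that they too
contribute $O(k_1^{-2})$.

Let $\mu=(z^2+k_2^2)^{1/2}$, with $\Re\mu>0$. We use two standard facts about the modified Bessel
function $\mathsf K_1$ \cite{GR}, for $r>0$ and $\Re s\ge0$:
\begin{gather*}
\int_{\mathbb R}e^{-z\sqrt{r^2+t^2}+ik_2t}dt=\frac{2zr}{\mu}\mathsf K_1(\mu r),\\
\mathsf K_1(s)=\sqrt{\frac{\pi}{2s}}\,e^{-s}\Big[1+\frac3{8s}+O\big(\min(|s|^{-1},|s|^{-2})\big)\Big].
\end{gather*}
With $\mu_\pm=\mu\pm ik_1$, the integral over the strip becomes
\[
\sqrt{2\pi}\,z\mu^{-3/2}\Big\{\int_0^{1/2}\Big(r^{1/2}+\frac{3r^{-1/2}}{8\mu}\Big)
(e^{-\mu_-r}+e^{-\mu_+r})\,dr+O(k_1^{-3/2})\Big\}.
\]
Since $\int_0^{1/2}r^{-1/2}e^{-\mu_+r}dr=O(k_1^{-1/2})$, the terms containing $\mu_+$ contribute
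$-2^{-1/2}e^{-\mu_+/2}/\mu_++O(k_1^{-3/2})$ inside the braces. Moreover
$e^{-\mu_+/2}=e^{-\mu_-/2}$, because $k_1\in2\pi\mathbb Z$. Finally,
\[
z=ik_1+\zeta+iq,\qquad \mu_-=\zeta+\frac{(\zeta+iq)^2-\zeta^2}{2ik_1}+O(k_1^{-2}).
\]
Expanding to first order in $1/k_1$ gives the claim, with $P$ entire.
\end{proof}

The last lemma fixes a sign.

\begin{lemma}\label{sign}
If $-1\le f\le1$ and $\int_0^Rr^{1/2}f\,dr\ge\frac29R^{3/2}$, then $\int_0^Rr^{3/2}f\,dr>0$.
\end{lemma}

\begin{proof}
Let $r_0=(2/3)^{2/3}R$ and $f_0=\operatorname{sign}(r_0-r)$. Then
$\int_0^R r^{1/2}f_0=\frac29R^{3/2}$ and $(r-r_0)(f-f_0)\ge0$. Hence
$\int_0^R r^{3/2}f\ge\int_0^R r^{3/2}f_0=\frac25[(256/243)^{1/3}-1]R^{5/2}>0$.
\end{proof}

\subsection{Two-Dimensional Array: Instability Inside the Window}

A poorly tuned wave loses to a competitor traveling along a diagonal, much as in the cross-roll
instability of convection \cite{CH}. A well-tuned wave loses to its own modulations.

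\begin{proof}[Proof of Theorem \ref{unstable}]
Consider any sequence of plane waves with $\Gamma\to\infty$. It suffices to find, along a
subsequence, roots with $\Re z\ge c/(\epsilon\sqrt T)$ for some $c>0$. Since $\epsilon\sqrt T\to\infty$,
roots with $\Re z\ge c$ also suffice. Put
\[
A=\sqrt{2\pi/\nu},\qquad \gamma=\frac1{AT}\Big(\frac1\alpha+\frac1{2\epsilon}\Big).
\]
Then $A$ has order $T^{-1/2}$, and
\begin{equation}
cT^{-1/2}\le\gamma\to0,\qquad \gamma^2=o\big(1/(\epsilon\sqrt T)\big).
\label{gamma}
\end{equation}
By Lemma~\ref{kernel}(i), we may assume that $A^{-1}\Re F_n(i\nu,\kappa)$ has a finite limit $g$. Let
$g_*=\frac29R_*^{3/2}$.

If $z=O(1/\gamma)$, then $z=O(\sqrt T)$, and both $\lambda/\epsilon$ and $b$ are $O(A)$. If in
addition $\Re z\ge0$ and $z\to\infty$, then $F_n(z,p)\to0$ uniformly in $p$. For such $z$,
Eq.~\eqref{D} gives
\begin{equation}
D/A=\gamma z+M_n(z,p)/A+o(1).
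\label{far}
\end{equation}

\emph{Case 1: $g<0$.} Take $p=0$ and $z=\xi/\gamma$ with $\Re\xi>0$. By Lemma~\ref{kernel}(i), the last
two terms of Eq.~\eqref{M} are $o(A)$. So $D/A\to\xi+g$ locally uniformly. Hurwitz's theorem gives
roots with $\xi\to-g>0$.

\emph{Case 2: $0\le g\le g_*$.} We have $\frac12\Re H_{R_*}(0)=\frac{\sqrt2}6R_*^{3/2}>g_*$. As
$w\to\infty$ along $\arg w=\pi/3$, the function
$H_{R_*}(w)\sim\frac{\sqrt\pi}2e^{-i\pi/4}w^{-3/2}$ has negative real part. Hence there are a real
$\sigma$ and a point $w_0$ with $\Re w_0>0$ such that $\frac12H_{R_*}(w_0)=g+i\sigma$.

Choose real numbers $s$ with $|s|\to\infty$ and $\gamma s\to\sigma$. Adjust them by $O(1)$ so that the
four diagonal vectors $k'$ of length $\nu+s$ belong to $\Lambda$. Take $z=is+w$ and
$p\equiv k'-\kappa$ modulo $n\Lambda$. By Lemma~\ref{kernel}(ii),
$F_n(z+i\nu,\kappa+p)/A\to H_{R_*}(w)$.

Let $\tilde\kappa$ be a reduced representative of $2\kappa$, so that $\kappa-p\equiv\tilde\kappa-k'$.
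By Lemma~\ref{kernel}(i), the last term of Eq.~\eqref{M} is $o(A)$ provided that
\[
\big|\,|\tilde\kappa-k'|-\nu+s\,\big|\to\infty .
\]
If $\tilde\kappa$ is bounded, this quantity is $2|s|+O(1)$. If $\tilde\kappa\to\infty$, choose the
diagonal with $|k'\cdot\tilde\kappa|\ge|k'||\tilde\kappa|/\sqrt2$. Then $|\tilde\kappa+k'|$ and
$|\tilde\kappa-k'|$ differ by at least $c\min(|k'|,|\tilde\kappa|)\to\infty$, so one of the two signs
of $k'$ works.

Equation \eqref{far} now gives $D/A\to i\sigma+g-\frac12H_{R_*}(w)$, locally uniformly in $\Re w>0$.
Hurwitz's theorem gives roots with $w\to w_0$.

\emph{Case 3: $g>g_*$.} By Lemma~\ref{kernel}(i), $\delta=|\kappa|-\nu$ is bounded. Let
$\delta\to\delta_0$ and $\hat\kappa\to\hat\kappa_0$, and put $R=R(\hat\kappa_0)$ and
$f(r)=\cos(\delta_0r-\pi/4)$. Then $g=\int_0^Rr^{1/2}f\,dr$, and Lemma~\ref{sign} gives
$g_1:=\int_0^Rr^{3/2}f\,dr>0$.

Let $p\in\Lambda$ be a point nearest to $L\hat\kappa_0$. As $L\to\infty$ we have
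$|p|-p\cdot\hat\kappa_0\to0$. By Lemma~\ref{kernel}(ii), the argument of
$F(ip\cdot\hat\kappa_0,p)$ therefore tends to $-\pi/4$. Fix a large $L$, and hence $p$, and put
$\rho=p\cdot\hat\kappa$. Far enough along the sequence,
\begin{equation}
\rho\ge c,\qquad \Im F(i\rho,p)\le-c .
\label{gouy}
\end{equation}

Let $\mathcal D(w)$ be the value of $D/A$ at $z=i\rho+w$. On $|w|\le1$ it is analytic, and
$D-M_n=O(A\gamma)$. By Lemma~\ref{kernel}(ii) and Eq.~\eqref{M},
\[
\mathcal D(w)\to\int_0^Rr^{1/2}f(r)(1-e^{-wr})\,dr
\]
uniformly there. The limit has a simple zero at $0$, with derivative $g_1$. So $\mathcal D$ has a
zero $w_*\to0$, and $w_*=O(|\mathcal D(0)|)$.

To locate this zero, measure $\vartheta$ from $\kappa$. The function $\ell=p\cdot y-\rho|y|$ is
$\vartheta$ times a smooth function of $(r,\vartheta)$ with bounded derivatives. Also
$\cos2\theta=\Re[e^{i\delta r}e^{-i|\kappa|r(1-\cos\vartheta)}]$. At $z=i\rho$, Lemma~\ref{vanish} gives
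\begin{align*}
\Re M&=\int_Q\cos2\theta\,(1-\cos\ell)\,dy=O(T^{-3/2}),\\
\Im M&=-\int_Q\cos2\theta\,\sin\ell\,dy=O(T^{-1}),\\
\Im\partial_zM&=\int_Q r\cos2\theta\,\sin\ell\,dy=O(T^{-1}).
\end{align*}
By Cauchy's estimate, $\partial_z(D-M)=O(A\gamma)$ at this point. Thus $\mathcal D(0)=O(\gamma)$ and
$\Im\mathcal D'(0)=O(\gamma)$. At the same point $\lambda$ is imaginary and
$b=\frac{i\rho}{2\epsilon T}(1+o(1))$. The second form of Eq.~\eqref{D} then gives
\[
\Re\mathcal D(0)=\frac{\rho}{2\epsilon TA}\big[\Im F(i\rho,p)+o(1)\big]+O(\gamma^2).
\]
Take real parts in $0=\mathcal D(0)+\mathcal D'(0)w_*+O(\gamma^2)$. By \eqref{gamma} and \eqref{gouy},
\[
(g_1+o(1))\Re w_*=-\Re\mathcal D(0)+O(\gamma^2)\ge\frac{c}{\epsilon\sqrt T}.
\]
Since $\Re z=\Re w_*$, this completes the proof.
\end{proof}

\subsection{Two-Dimensional Array: Stable Waves Outside the Window}

We now take $\kappa=(\kappa_1,0)$, and set $\delta=\kappa_1-\nu$ and $A=\sqrt{2\pi/\kappa_1}$. Define
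\begin{gather*}
G(\delta)=\Re H(-i\delta)=\int_0^{1/2}r^{1/2}\cos(\delta r-\tfrac\pi4)\,dr,\qquad
g_1(\delta)=\int_0^{1/2}r^{3/2}\cos(\delta r-\tfrac\pi4)\,dr,\\
\mathcal M(w,q)=G(\delta)-\int_0^{1/2}r^{1/2}\cos\big((\delta+q)r-\tfrac\pi4\big)e^{-wr}dr .
\end{gather*}
Let $G_{\max}=\max_{\mathbb R}G$. The variable $q$ will measure the transverse wave number of a
perturbation. We tune $\delta$ slightly past a maximum of $G$, which damps transverse bending of the
wave fronts.

\begin{lemma}\label{tuning}
There is a compact interval $I$ of positive length such that the following hold for $\delta\in I$.

\noindent (i) $G(\delta)>2^{-1/4}G_{\max}$ and $g_1(\delta)>0$.

\noindent (ii) $\Re\mathcal M(w,q)>0$ if $\Re w\ge0$, $q\ge0$ and $(w,q)\ne(0,0)$.

\noindent (iii) For such $(w,q)$ near $(0,0)$, $\Re\mathcal M\ge c(q+|w|^2)$, uniformly in $\delta$.
\end{lemma}

\begin{proof}
The function $G$ is analytic and tends to $0$ at $\pm\infty$, and
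$G(0)=\frac{\sqrt2}3(\frac12)^{3/2}>0$. Let $\delta_*$ be its largest maximizer. There is $\eta>0$ such
that $G''(x)<0$ for $0<|x-\delta_*|\le\eta$. There is also $\eta'>0$ such that $G\le G_{\max}-\eta'$ on
$[\delta_*+\eta,\infty)$. Choose $I\subset(\delta_*,\delta_*+\eta)$ so close to $\delta_*$ that $G$
exceeds both $G_{\max}-\eta'/2$ and $2^{-1/4}G_{\max}$ on $I$. Since
$2^{-1/4}\sqrt2/3>2/9$, Lemma~\ref{sign} gives (i).

For real $t$, $\Re\mathcal M(it,q)=G(\delta)-\frac12[G(\delta+q+t)+G(\delta+q-t)]$. This is positive if
one of the last two arguments is at least $\delta_*+\eta$. Otherwise both lie within $\eta$ of
$\delta_*$. There $G$ is strictly concave, and it decreases to the right of $\delta_*$. So the
expression is positive unless $t=q=0$. As $w\to\infty$ in the right half-plane,
$\mathcal M\to G(\delta)>0$. The minimum principle gives (ii).

Finally, $\mathcal M=g_1w-G'q+\frac12G''w^2+O(q|w|+q^2+|w|^3)$, where $g_1$, $-G'$ and $-G''$ are
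positive on $I$. Since $\Re(w^2)=2(\Re w)^2-|w|^2$, we obtain (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
For $\delta\in I$ and $\kappa_1=2T+O(\sqrt T)$, Eq.~\eqref{sc} reads
\[
\kappa_1=2T+\alpha\sqrt{\pi T}\,[\Im H(-i\delta)+o(1)].
\]
The derivative of $\Im H(-i\delta)$ is $g_1(\delta)>0$. By the intermediate value theorem, every
$\kappa_1\in2\pi\mathbb Z$ in an interval of length $c\sqrt T$ admits a solution $\delta\in I$.

We claim that all these waves are stable when $T$ is large and $\Gamma$ is small. Otherwise there is
a sequence with $T\to\infty$ and $\Gamma\to0$, and with roots $\Re\lambda\ge0$ in addition to the phase
shift, counted with multiplicity. Put $\widetilde M=M_n(z,p)/A$.

\emph{Step 1: $\lambda\to0$.} Suppose that $\lambda\to\lambda_0\neq0$. Then $F_n(z,p)\to0$. Since
$2|\lambda+\epsilon|\ge|\lambda+2\epsilon|$, Eq.~\eqref{D} gives $|M_n|\ge|\lambda_0|/\alpha-o(1)$. Now
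$\nu/T\to2$, so Lemma~\ref{kernel}(i) gives $M_n\to0$ unless $\lambda_0=\pm2i$. In that case only one
term of Eq.~\eqref{M} can survive, so $|M_n|\le\frac12+o(1)$, whereas $|\lambda_0|/\alpha>1$. Hence
$\lambda\to0$. By Lemma~\ref{kernel}(i) again, $\widetilde M$ is bounded.

\emph{Step 2: the case $p=0$, $z\to0$.} The function $M_n(z,0)/A$ vanishes at $0$ and equals
$\mathcal M(z,0)+o(1)$ uniformly on $|z|\le1$. With $\bar r=\int_Q|y|\,dy$, it follows that
\[
\frac Dz=\frac{1+b}{\alpha T}+b\,(\bar r+o(1))+A\,(g_1(\delta)+o(1)).
\]
Since $\Re b\ge0$, the right side has modulus at least $c(|b|+A)$. So this case cannot occur.

\emph{Step 3: an inequality for the remaining roots.} In all other cases,
\[
\Re F_n(z,p)\le1-c,\qquad |F_n(z,p)|\le C|z| .
\]
For $p=0$ and $|z|\ge c$, this holds because $\Re F(z,0)<1$ for $z\ne0$ and $F(z,0)\to0$ at infinity.
For $p\ne0$, the four rotations of $p$ by right angles give the same value of $F$. Bessel's
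inequality then gives $|F|\le\frac12$. Also $F(0,p)=0$, so $|F|\le|z|$. Lemma~\ref{lattice} transfers
these bounds to $F_n$.

The bracket in the first form of Eq.~\eqref{D} thus has real part at least $c(1+\epsilon)$. Hence
$|b|\le C|M_n|/(1+\epsilon)\to0$, and $|\lambda|=2\epsilon|b|/|1-b|\le C\epsilon|b|$. Taking real parts in
Eq.~\eqref{D} and using $\Re b\ge0$, we get
\[
\Re M_n\le C|b||z|\le\frac{C\epsilon T}{(1+\epsilon)^2}|M_n|^2 .
\]
Consequently
\begin{equation}
\Re\widetilde M\le C\,\Gamma\,|\widetilde M|^2,\qquad |z|\le C\sqrt T\,|\widetilde M| .
\label{star}
\end{equation}
In particular, $\limsup\Re\widetilde M\le0$ and $z=O(\sqrt T)$.

\emph{Step 4: locating the root.} Put $\zeta_+=z+i\nu-i|\kappa+p|$ and
$\zeta_-=\bar z+i\nu-i|\kappa-p|$. By scaling and the maximum principle,
$\Re H_R\le(2R)^{3/2}G_{\max}\le2^{3/4}G_{\max}$ in the closed right half-plane. If either of
$\zeta_\pm$ tends to infinity, Lemma~\ref{kernel} therefore gives
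\[
\Re\widetilde M\ge G(\delta)-2^{-1/4}G_{\max}-o(1)\ge c .
\]
This contradicts \eqref{star}, so both $\zeta_+$ and $\zeta_-$ are bounded.

It follows that $|\kappa+p|+|\kappa-p|=2\kappa_1+O(1)$ and $|\kappa+p|-|\kappa-p|=O(\sqrt T)$. The
product of these two quantities is $4\kappa_1p_1$, and the first is at least
$2(\kappa_1^2+p_2^2)^{1/2}$. Hence $p=O(\sqrt T)$. Define
\[
w=z-ip_1,\qquad q=\frac{p_2^2}{2\kappa_1},\qquad x=\frac{p_1}{\kappa_1},\qquad X=(q+|w|^2)^{1/2}.
\]
Then $x\to0$, $\zeta_+=w-i(\delta+q)+o(1)$ and $\zeta_-=\bar w-i(\delta+q)+o(1)$. By
Lemma~\ref{kernel}(ii), $\widetilde M=\mathcal M(w,q)+o(1)$. Lemma~\ref{tuning}(ii) now forces $X\to0$.
In view of Step 2, $p\ne0$.

\emph{Step 5: the weakly damped modes.} Apply Lemma~\ref{axis} to the three terms of Eq.~\eqref{M}. In
each of them the argument of $P$ is $(-i\delta,0)+o(1)$. The three contributions of $P$ therefore
cancel up to $o(1/T)$. We obtain $\widetilde M=\Phi(w,q,x)+o(1/T)$, where
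\[
\Phi=G(\delta)-\frac12\sum_\pm(1\pm x)^{-1/2}\int_0^{1/2}r^{1/2}
\exp\Big\{\pm i\Big[\Big(\delta+\frac q{1\pm x}\Big)r-\frac\pi4\Big]-wr\Big\}dr .
\]
This function is smooth, $\Phi(w,q,0)=\mathcal M(w,q)$, and
$\partial_x\Phi(0,0,0)=\frac i2\Im H(-i\delta)$ is purely imaginary. By Lemma~\ref{tuning}(iii),
\begin{equation}
\Re\widetilde M\ge cX^2-C|x|(X+|x|)-o(1/T),\qquad |\widetilde M|\le C(X+|x|+1/T).
\label{fine}
\end{equation}
The second inequalities in \eqref{star} and \eqref{fine} give
\[
|p_1|\le|z|+|w|\le C\sqrt T\,X+C(|p_1|+1)/\sqrt T .
\]
Since $p_1=0$ or $|p_1|\ge2\pi$, this implies $|p_1|\le C\sqrt T\,X$. The same bound holds for $p_2$,
by the definition of $q$. As $|p|\ge2\pi$, we conclude that $1/T\le CX^2$ and $x=o(X)$. Then
\eqref{fine} gives $\Re\widetilde M\ge cX^2>0$ and $|\widetilde M|\le CX$. This contradicts
\eqref{star}, because $\Gamma\to0$.

\emph{The static model.} Put $\kappa=2\pi m$ and $\nu=\Omega T$. The self-consistency condition is
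$\nu=T+\alpha T\Im F_n(i\nu,\kappa)$, and the characteristic equation is $\lambda/\alpha+M_n=0$.
Existence follows as above, now with $\kappa_1=T+O(\sqrt T)$. In Step 1 the exceptional limits are
$\lambda_0=\pm i$, and they are excluded because $1/\alpha>\frac12$. Step 2 holds with $b=0$. The
characteristic equation gives \eqref{star} directly, with $0$ in place of $\Gamma$. Steps 4 and 5 are
unchanged.
\end{proof}

\section{Conclusion}

For identical oscillators with $0<\alpha<2$, $n\ge T^4$ and long delay, the modes of Timms and English
behave very differently in one and two dimensions. The ring has stable integer and half-integer
waves however slow or fast the learning is. On the square torus, a stable plane wave requires either
$\epsilon<CT^{-1/2}$ or $\epsilon>T^{1/2}/C$, and neither exponent can be improved. At a fixed learning
rate and sufficiently long delay, learning thus leaves no stable plane wave in an array that has
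many when its couplings are static.

This agrees qualitatively with the loss of plane waves reported in Ref.~\cite{TE}. Our constants are
not explicit, however, and the theorems do not cover those simulations, which used a small lattice,
a moderate delay and a spread of natural frequencies. We have not located the edges of the window
beyond their order, and we have not excluded locked states other than plane waves. It remains open
which patterns replace the plane waves inside the window.

\end{document}
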